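# Interval Greedoids as the Common Setting of Dijkstra's Algorithm and the Matroid Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd proposed a shortest path problem on set systems that contains both the graph problem and the minimum weight basis problem, and he found three dissimilar classes on which it is solved greedily. We show that valuing an element by its earliest completion time, instead of by the total weight of its prerequisites, leads to a complete theory.

First, for positive weights, this gives the only objective that extends the sum of distances in a rooted tree, depends only on the structure and weights inside a feasible set, and is minimized on every interval greedoid by the greedy algorithm under every tie-breaking rule. Second, when release dates are allowed, the greedy algorithm is optimal on an accessible set system if and only if the system is an interval greedoid. Third, we determine within an absolute constant factor the number of comparisons needed to find the greedy order on every known interval greedoid, other computation being free. This extends the universally optimal comparison bound for Dijkstra's algorithm, and it gives a deterministic bound of $O(n+r\log r)$ comparisons for listing in order a minimum weight basis of any matroid of rank $r$ on $n$ elements.

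## 1 Introduction

Boyd [1988] asked which structure accounts for the success of both Dijkstra's algorithm [Dijkstra 1959] and the matroid greedy algorithm [Edmonds 1971]. He valued each element of a feasible set by the weight of the lightest feasible subset containing it, and sought to minimize the sum of these values. The greedy algorithm does so on antimatroids, on interval greedoids with the intersection property, and on local poset greedoids with the union closure property, now called local forest greedoids. Szeszlér [2021] developed the polyhedral theory of the last class. Boyd was struck by how little the three classes have in common. He also observed that an antimatroid stands behind each directed branching greedoid, and suspected that something similar always explains the algorithm's success.

In graphs and matroids the prerequisites of an element form a chain. These examples therefore do not say how incomparable prerequisites should be combined. Boyd adds their weights. We let them run in parallel, as in the critical path method, and prove three things about the resulting problem.

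The choice is forced. Among all objectives that extend tree distances and depend only on the weighted structure inside a feasible set, exactly one is solved greedily, however ties are broken, on every interval greedoid (Theorem 3).

Interval greedoids are exactly the right class. With release dates allowed, they are the accessible set systems on which the greedy algorithm is optimal (Theorem 1). The values it finds are distances in an associated antimatroid (Theorem 2), so Boyd's suspicion holds in a precise form for this objective. His theorem on local forest greedoids is a special case. We do not characterize the greedoids solved under his own objective.

The comparison complexity can be read off from the greedoid. Let $N$ be the number of basic words, and let $L$ be the largest number of elements that become available along a basic word without being used. Then $\Theta(L+\log N)$ comparisons are necessary and sufficient to find the greedy order (Theorem 5). This bound assumes that the greedoid is known and counts comparisons only.

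Completion times in AND/OR networks are classical [Knuth 1977; Möhring, Skutella and Stork 2004], as are time-dependent delays [Dreyfus 1969]. Glasserman and Yao [1992] connected antimatroids with monotonicity of event times in systems where no event interrupts another. In an interval greedoid events do cancel one another, and this is how matroids enter. Greedoids and antimatroids have algorithmic characterizations by bottleneck objectives [Korte, Lovász and Schrader 1991; Boyd and Faigle 1990]. Mao [2018] studies a different, modified greedy algorithm for linear objectives on interval greedoids.

The closest predecessor of Theorem 5 is due to Haeupler, Hladík, Rozhoň, Tarjan and Tětek [2024], who obtained the optimal bound for ordering the vertices of any given graph by distance. Berendsohn [2025] obtained the bound $O(\log N)$ for sorting when the order is known to be a basic word of an antimatroid. Both algorithms also run in optimal time, which ours does not. Neither handles the general cancellations of an interval greedoid. In a graph the candidates that cancel each other fall into fixed classes, one for each vertex, while in a matroid these classes depend on all earlier choices. Our tool is an extension of the sorting theorem of Fredman [1976] in which items may be discarded without being sorted (Theorem 4).

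Sections 2 and 3 give background, and Section 4 defines the problem. Sections 5 and 6 prove the characterization, and Section 7 proves uniqueness. Section 8 solves an auxiliary selection problem, which Section 9 applies to greedoids. Section 10 closes with special cases and open questions.

## 2 Preliminary Definitions

Throughout, $(E,\mathcal F)$ is a finite set system with $\emptyset\in\mathcal F$ in which every element lies in a feasible set. We write $X+x$ for $X\cup\{x\}$. The elements *available* at a feasible set $X$ form the set
$$\Gamma(X)=\{x\in E-X: X+x\in\mathcal F\}.$$
For a word $x_1\dots x_k$ of distinct elements put $X_j=\{x_1,\dots,x_j\}$, and likewise for other letters. The word is *feasible* if every $X_j$ is feasible, and *basic* if in addition $\Gamma(X_k)=\emptyset$. All set systems are assumed *accessible*: every feasible set can be ordered as a feasible word. The *restriction* $\mathcal F|_A$ consists of the feasible subsets of $A$. Logarithms are to base 2 unless marked otherwise.

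**Definition:** The system is a *greedoid* if $Y\cap\Gamma(X)\ne\emptyset$ whenever $X,Y\in\mathcal F$ and $|Y|>|X|$.

In a greedoid the maximal feasible subsets of a set $A$ have equal size and are called *bases* of $A$. We write $n=|E|$, and $r$ for the size of a basis of $E$.

**Definition:** A greedoid is an *interval greedoid* if $\Gamma(X)\cap\Gamma(Z)\subseteq\Gamma(Y)$ for all feasible $X\subseteq Y\subseteq Z$. An accessible system closed under unions is an *antimatroid*.

Along a feasible word of an interval greedoid, each element is thus available during a single interval of steps, possibly empty. Matroids, antimatroids and branching greedoids are interval greedoids. So are the polymatroid greedoids. In a linear example of these, each element is a subspace, and a word is feasible if each letter raises the dimension of the span by exactly one.

The unions of feasible sets of any accessible system form an antimatroid, which we call its *union antimatroid*.

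## 3 Properties of Interval Greedoids

We use two standard facts; see Björner and Ziegler [1992]. The first is the local union property, and the second is the strong exchange property of Björner [1985].

**Proposition 1:** The restriction of an interval greedoid to a feasible set is an antimatroid.

**Proposition 2:** If $\alpha$ and $\beta$ are feasible words of an interval greedoid and $|\beta|>|\alpha|$, then $\beta$ has a subsequence $\beta'$ of length $|\beta|-|\alpha|$ such that $\alpha\beta'$ is feasible.

The following consequence says that a feasible set which has nothing to offer now will have nothing to offer later.

**Proposition 3:** In an interval greedoid let $X\subseteq X'$ and $Y$ be feasible. If $Y\cap\Gamma(X)=\emptyset$, then $Y\cap\Gamma(X')=\emptyset$.

**Proof:** By augmentation it suffices to treat $X'=X+x$. The hypothesis makes $X$ a basis of $X\cup Y$. Extend $Y$ to another basis of $X\cup Y$ and order it as a feasible word $\alpha$, so that $|\alpha|=|X|$.

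Suppose $y\in Y\cap\Gamma(X+x)$. Let $\beta$ be a feasible ordering of $X$ followed by $xy$. By Proposition 2 some subsequence $zz'$ of $\beta$ makes $\alpha zz'$ feasible. Since $\alpha$ lists a basis of $X\cup Y$, we have $z\notin X\cup Y$. Hence $z=x$ and $z'=y$. But $y$ already occurs in $\alpha$. □

## 4 Delays, Distances, and the Earliest Completion Problem

Given positive weights $w$, Boyd's value and objective for a feasible set $X$ are
$$v(x,X)=\min\{w(P): x\in P\in\mathcal F|_X\},\qquad V(X)=\sum_{x\in X}v(x,X),$$
where $w(P)$ is the total weight of $P$.

Two difficulties suggest looking at other objectives. The first is that greedy choices can fail on very small interval greedoids. Take the one with basic words $pqz$, $qpz$, $pcz$, and give $p,q,c,z$ the weights $3,4,2,1$. The greedy algorithm finds $V(\{p,q,z\})=15$, whereas $V(\{p,c,z\})=14$.

The second is that $v$ can be hard to evaluate. Given a graph, declare feasible all sets of vertices and all sets $C+z$ with $C$ a vertex cover. This is an antimatroid, and computing $v(z,E)$ in it is the minimum vertex cover problem.

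We regard elements instead as jobs that run while they are available.

**Definition:** A *delay* for $x$ is a nondecreasing function $f_x:[0,\infty)\to(0,\infty)$ with $f_x(s)>s$. A *weight* $w(x)>0$ gives the delay $s+w(x)$. A weight together with a *release date* $a(x)\ge0$ gives the delay $\max\{s,a(x)\}+w(x)$.

**Definition:** Let $x_1\dots x_k$ be feasible and let $x\in\Gamma(X_j)$. The *start index* of $x$ at $X_j$ is the least $b$ such that $x$ is available at each of $X_b,\dots,X_j$. The *key* $\kappa_j(x)$ and the *completion times* $t_j$ are defined by
$$t_0=0,\qquad \kappa_j(x)=f_x(t_b),\qquad t_{j+1}=\max\{t_j,\kappa_j(x_{j+1})\}.$$

So a job must stay available during its whole processing period, and jobs are completed in the order of the word.

**Definition:** *The Earliest Completion Problem.* Given $k$, find a feasible word of length $k$ that minimizes $t_1+\dots+t_k$. The *minmax* version minimizes $t_k$ instead.

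**Definition:** *The Greedy Algorithm.* Starting from the empty word, append an available element of least key until none is available. Any word so obtained is a *greedy word*. The algorithm *solves* a version of the problem if, whenever a feasible word of length $k$ exists, every greedy word has an optimal prefix of length $k$.

Along a greedy word, an element that remains available keeps its key, and one that becomes available at $X_j$ has key greater than $t_j$. It follows that $t_{j+1}=\kappa_j(x_{j+1})$. With weights as delays this is Dijkstra's algorithm on a branching greedoid and the usual greedy algorithm on a matroid. On any interval greedoid it can be run with $O(nr)$ feasibility tests, at most $n$ evaluations of delays, and $O(n\log n)$ heap comparisons.

Say that one word *dominates* another if it is at least as long and each completion time of the second is at least the corresponding time of the first.

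**Theorem 1:** For an accessible set system the following are equivalent.

(a) It is an interval greedoid.

(b) For all delays, every greedy word dominates every feasible word.

(c) For all weights and release dates, the greedy algorithm solves the earliest completion problem.

(d) For all weights and release dates, it solves the minmax version.

(e) Whenever $f_x\le f'_x$ for all $x$, every greedy word for $f$ dominates every greedy word for $f'$.

Condition (e) says that speeding up a job never slows down the process. In other words, there are no timing anomalies of the kind studied by Graham [1969]. The proof of Theorem 1 occupies the next two sections. It uses a notion of distance that does not refer to an ordering.

**Proposition 4:** Let $A$ be a union of feasible sets. There is exactly one function $d(\cdot,A):A\to(0,\infty)$ satisfying
$$d(x,A)=f_x\Big(\min_{P}\ \max_{y\in P}d(y,A)\Big),\tag{1}$$
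where $P$ ranges over the feasible subsets of $A$ with $x\in\Gamma(P)$, and the maximum over $\emptyset$ is $0$. Its values are the completion times of any greedy word of the union antimatroid of $\mathcal F|_A$.

**Proof:** In that antimatroid, $x\notin Z$ is available at $Z$ exactly when $Z$ contains a set $P$ as in (1). A greedy word therefore lists all of $A$, and the start index of $x$ is the length $b$ of the shortest prefix containing such a $P$. Completion times are nondecreasing, so $t_b$ is the minimum over $P$ of the latest completion time in $P$. This gives (1).

Suppose $d$ and $d'$ are different solutions. Among the elements where they differ, choose $x$ with $\min\{d(x),d'(x)\}$ least, and say $d(x)<d'(x)$. If $P$ attains the minimum in (1) for $d$, then $d(y)<d(x)$ on $P$. Hence $d'=d$ on $P$, which gives $d'(x)\le d(x)$, a contradiction. □

## 5 Necessary Conditions

In this section unspecified release dates are zero.

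**Proposition 5:** If (c) or (d) holds, then the system is a greedoid.

**Proof:** Suppose $X,Y$ are feasible, $|Y|>|X|=k$, and $Y\cap\Gamma(X)=\emptyset$. Order $X$ as a feasible word $x_1\dots x_k$. Give $x_j$ release date $j-1$ and weight 1. Give the elements of $Y-X$ release date $k$ and weight 1. Give all other elements a weight $M>(k+1)(2k+1)$.

Every greedy word begins with $x_1\dots x_k$. It then either stops or appends an element outside $X\cup Y$, at time at least $M$. A feasible word of length $k+1$ inside $Y$ has all its times at most $2k+1$. So both versions fail. □

**Proposition 6:** If (c) or (d) holds, then the system is an interval greedoid.

**Proof:** Suppose $X\subseteq Y\subseteq Z$ are feasible and $x$ is available at $X$ and $Z$ but not at $Y$. By Proposition 5 there is a feasible ordering $z_1\dots z_{k-1}$ of $Z$ having $X$ and $Y$ as prefixes. Let $i=|X|$ and $M>3k^2$. Give each $z_l$ weight 1, with release date $l-1$ if $l\le i$ and $M+l-1$ if $l>i$. Give $x$ weight $M+k$ and every other element weight $2M$.

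The greedy algorithm takes $z_1,\dots,z_{k-1}$ in order, at times $l$ for $l\le i$ and $M+l$ for $l>i$. Since $x$ is unavailable at $Y$, its start index at $Z$ exceeds $i$, so its key there is at least $2M$. The same bound holds for any other element available at $Z$. Thus
$$t_k\ge2M,\qquad t_1+\dots+t_k\ge(k-i+1)M.$$

On the other hand, $z_1\dots z_ix$ can be augmented to a feasible ordering of $Z+x$. Its first $i$ times are at most $k$, and the rest are at most $M+2k$. Its last time is therefore less than $2M$, and its sum is at most $(k-i)M+3k^2$. Both versions fail. □

Release dates cannot be omitted from (c) and (d). The greedoid with basic words $xyz$ and $zyx$ is not an interval greedoid, yet the greedy algorithm is optimal on it for plain weights.

## 6 Sufficiency: The Union Antimatroid

On an interval greedoid the greedy algorithm cancels many elements, but the cancellations never delay anything it uses.

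**Theorem 2:** Let $x_1\dots x_r$ be a greedy word of an interval greedoid, for arbitrary delays, and put $d=d(\cdot,E)$. Then $t_j=d(x_j)$ for all $j$. For every $s\ge0$, the set $X(s)=\{x_j:t_j\le s\}$ is a basis of $D(s)=\{x\in E:d(x)\le s\}$.

**Proof:** First, any feasible word $y_1\dots y_k$ with completion times $u_j$ satisfies
$$d(y_j)\le u_j.\tag{2}$$
Indeed, let $b$ be the start index of $y_j$ when it is appended. By induction $d\le u_b$ on $Y_b$. Taking $P=Y_b$ in (1) gives $d(y_j)\le f_{y_j}(u_b)\le u_j$. In particular $X(s)\subseteq D(s)$.

Next we show, by induction on $d(x)$, that $x\notin\Gamma(X(s))$ whenever $s\ge d(x)$. Let $P$ attain the minimum in (1), and let $p$ be that minimum. Then $p<f_x(p)=d(x)$, and by induction $P\cap\Gamma(X(p))=\emptyset$.

If $x\notin\Gamma(X(p))$, then Proposition 3, applied to the feasible set $P+x$, gives $x\notin\Gamma(X(s))$.

Suppose instead that $x$ is available at both $X(p)$ and $X(s)$. By the interval property it is available at every prefix between them, so its key at $X(s)$ is at most $f_x(p)\le s$. The greedy algorithm would then complete a further element by time $s$, contrary to the definition of $X(s)$. This completes the induction and shows that $X(s)$ is a basis of $D(s)$.

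Finally, suppose $s=d(x_j)<t_j$, and let $P$ attain the minimum in (1) for $x_j$. The feasible set $P+x_j$ lies in $D(s)$, so it misses $\Gamma(X(s))$. Since $X(s)\subseteq X_{j-1}$, it also misses $\Gamma(X_{j-1})$ by Proposition 3. This is absurd, because $x_j\in\Gamma(X_{j-1})$. Together with (2) we obtain $t_j=d(x_j)$. □

**Proof of Theorem 1:** Assume (a), and let $y_1\dots y_k$ be feasible with times $u_j$. By (2), $Y_j\subseteq D(u_j)$. By Theorem 2, $|X(u_j)|\ge j$, that is, $t_j\le u_j$. This is (b). Clearly (b) implies (c) and (d), and each of these implies (a) by Proposition 6.

The times of a fixed word are monotone in the delays, so (b) implies (e). Conversely, assume (e), and let $y_1\dots y_k$ be feasible with times $u_j$ under $f$. Put $f'_{y_j}=\max\{f_{y_j},u_j\}$, and put $f'_x=\max\{f_x,u_k\}$ for all other $x$. Under $f'$ the word has the same times and is a prefix of a greedy word. By (e) it is dominated by every greedy word for $f$. □

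The problem can now be put in Boyd's form, as the minimization of a set function.

**Definition:** For a feasible set $X$ of an interval greedoid, let $W(X)=\sum_{x\in X}d(x,X)$.

**Proposition 7:** Let $x_1\dots x_j$ be a prefix of a greedy word of an interval greedoid. Then $X_j$ minimizes $W$ among feasible sets of size $j$, and
$$W(X_j+x)=W(X_j)+\kappa_j(x)\qquad\text{for all }x\in\Gamma(X_j).$$
In particular, choosing $x$ to minimize $W(X_j+x)$ is the same as choosing an element of least key.

**Proof:** Restricting to a set does not change the keys or times along a word inside that set. By Theorem 2, $W(Y)$ is the sum of the times of any greedy word of $\mathcal F|_Y$. Now $x_1\dots x_j$ is a greedy word of $\mathcal F|_{X_j}$, and $x_1\dots x_jx$ is a greedy word of $\mathcal F|_{X_j+x}$. This gives the formula. Minimality follows from Theorem 1(b). □

In a *local forest greedoid*, each restriction to a feasible set is the family of order ideals of a *forest*, meaning a poset whose principal ideals are chains. These are the greedoids of Boyd [1988, Theorem 11], by Proposition 15 of that paper. The next proposition shows that his theorem follows from Proposition 7.

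**Proposition 8:** Suppose the delays are weights and $\mathcal F|_X$ is the family of order ideals of a poset on $X$. Then $d(x,X)$ is the largest weight of a chain with top element $x$. If the poset is a forest, then $d(x,X)=v(x,X)$.

**Proof:** The minimum in (1) is attained by $P=\{y:y<x\}$, so $d(x,X)=w(x)+\max_{y<x}d(y,X)$. The value $v(x,X)$ is the weight of the principal ideal of $x$, which in a forest is a chain. □

## 7 Uniqueness of the Objective

One might expect other objectives to do equally well. We show that none does, without assuming that the objective is continuous, monotone, or a sum of element values. In this section the delays are positive weights.

**Definition:** An *objective* $\Phi$ assigns a real number to every triple $(X,\mathcal A,w)$ in which $\mathcal A$ is an antimatroid on $X$ and $w$ is a positive weighting of $X$. It *extends tree distances* if it equals $\sum_x\sum_{y\le x}w(y)$ whenever $\mathcal A$ is the family of order ideals of a forest.

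By Proposition 1, an objective gives a value $\Phi(X)=\Phi(X,\mathcal F|_X,w|_X)$ to every feasible set of a weighted interval greedoid. The *$\Phi$-greedy algorithm* repeatedly adds an available $x$ that minimizes $\Phi(X+x)$. Both $V$ and $W$ are objectives that extend tree distances.

**Theorem 3:** Let $\Phi$ be an objective that extends tree distances. The following are equivalent.

(a) On every interval greedoid with positive weights, and however ties are broken, each set produced by the $\Phi$-greedy algorithm minimizes $\Phi$ among feasible sets of its size.

(b) $\Phi=W$.

**Proof:** Proposition 7 shows that (b) implies (a). Assume (a). We prove $\Phi(X,\mathcal A,w)=W(X,\mathcal A,w)$ by induction on $m=|X|$. For $m\le1$ we have a forest, so let $m\ge2$.

Let $x_1\dots x_m$ be a greedy word of $\mathcal A$, with times $d_i$ and $d_0=0$. Let $b_i$ be the least index with $X_{b_i}+x_i\in\mathcal A$. Then
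$$d_i=d_{b_i}+w(x_i),\qquad W(X)=d_1+\dots+d_m.$$

We build a greedoid in which $X$ competes with a tree. Add new elements $c_1,\dots,c_{m-1}$, and put $\pi(x_i)=x_i$ and $\pi(c_i)=x_i$. Say that a set $Z$ *enables* $x_i$ if $\pi(Z)$ contains a member of $\mathcal A$ at which $x_i$ is available. Say that it enables $c_i$ if $\pi(Z)\supseteq X_{i-1}$. Let $\mathcal G$ consist of the sets on which $\pi$ is injective and which can be ordered so that each element is enabled by the set of its predecessors.

Enabling is monotone, so for $Z\in\mathcal G$
$$\Gamma(Z)=\{z:\ Z\text{ enables }z\text{ and }\pi(z)\notin\pi(Z)\}.$$
If $Y,Z\in\mathcal G$ and $|Y|>|Z|$, take the first $y$ in a feasible ordering of $Y$ with $\pi(y)\notin\pi(Z)$. Then $y\in\Gamma(Z)$. Hence $\mathcal G$ is a greedoid, and the formula for $\Gamma$ gives the interval property.

We have $\mathcal G|_X=\mathcal A$. The restriction to $T=\{c_1,\dots,c_{m-1},x_m\}$ is a forest: the $c_i$ form a chain, and $x_m$ is attached above $c_{b_m}$, or is minimal if $b_m=0$. Writing $g_i=w(c_1)+\dots+w(c_i)$ and $g_0=0$, we get
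$$\Phi(T)=g_1+\dots+g_{m-1}+g_{b_m}+w(x_m).\tag{3}$$

By the induction hypothesis and Proposition 7, the first $m-1$ steps of the $\Phi$-greedy algorithm on $\mathcal G$ are choices of least key. We weight the new elements in two ways.

First let $w(c_i)=d_i-d_{i-1}+\varepsilon$. After $x_1\dots x_{i-1}$, with $i<m$, each available $x_j$ has key $d_j\ge d_i$. The only other available element is $c_i$, with key $d_i+\varepsilon$. So the algorithm may take $x_1\dots x_{m-1}$, after which it must take $x_m$. By (a), $\Phi(X)\le\Phi(T)$. As $\varepsilon\to0$ we have $g_i\to d_i$, and (3) tends to $W(X)$. Thus $\Phi(X)\le W(X)$.

Next let $w(c_i)=(1-\varepsilon)(d_i-d_{i-1})+\varepsilon^2$, where $0<\varepsilon<1$ and $m\varepsilon\le\min_jw(x_j)$. After $c_1\dots c_{i-1}$, with $i<m$, the element $c_i$ has key $g_i$. Any other available element is an $x_j$ with $b_j<i\le j$, and its key is $g_{b_j}+w(x_j)$. Since $d_i-d_{b_j}\le d_j-d_{b_j}=w(x_j)$,
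$$g_i-g_{b_j}\le(1-\varepsilon)w(x_j)+m\varepsilon^2\le w(x_j).$$
So the algorithm may take $c_1\dots c_{m-1}$, after which it must take $x_m$. By (a), $\Phi(T)\le\Phi(X)$. Letting $\varepsilon\to0$ gives $W(X)\le\Phi(X)$. □

The objectives $V$ and $W$ differ as soon as one element requires two incomparable ones. A failure like the one in Section 4 was therefore unavoidable.

## 8 The Selection Problem

We now turn to comparisons. This section treats a problem with no greedoid in it. It can be viewed as a priority queue with arbitrary deletions, in which the successive minima increase and the whole sequence of operations is one of $N$ known possibilities.

**Definition:** A *script* is a sequence $(Q_1,q_1,\dots,Q_k,q_k)$, where each $Q_i$ is a finite set of *tokens* and $q_i\in Q_i$. A linear order on its tokens *fits* the script if $q_i=\min Q_i$ for all $i$ and $q_1<\dots<q_k$.

**Definition:** *The Selection Problem.* A family of at most $N$ scripts is known. One of them, and an order fitting it, are hidden. In round $i$ the algorithm is shown $Q_i$, may compare any tokens shown so far, and must name $q_i$.

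**Theorem 4:** A deterministic algorithm solves the selection problem with at most $30m+5\log N$ comparisons, where $m$ is the number of tokens in the hidden script.

When every token is eventually selected, this is the theorem of Fredman [1976] up to constant factors. The point here is that the other tokens need not be sorted, and $N$ does not count their possible orders. We use Fredman's weighted binary search, together with multiplicative penalties in the manner of Littlestone and Warmuth [1994]. Comparing unselected items with a sorted list of representatives is an idea from the randomized set maxima algorithm of Goddard, Kenyon, King and Schulman [1993].

**Proof:** The algorithm keeps a sorted list of tokens called *pivots*, initially empty. With $-\infty$ and $+\infty$ as extra endpoints, the pivots cut the order into *cells* of the form $(\lambda,\rho]$. Each token shown so far that is not a pivot has a *floor*, which is a pivot known to be smaller than it, or $-\infty$. Floors start at $-\infty$ and never decrease.

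A *hypothesis* consists of a script and a nondecreasing map $h$ from its rounds to the cells. It asserts that this is the hidden script and that $q_i$ lies in the cell $h(i)$. Exactly one hypothesis is *true*. Each hypothesis carries a *penalty* $c$, initially 0, and has *mass*
$$2^{-c}\prod_{I}\big(1+|h^{-1}(I)|\big)^{-2},$$
where $I$ ranges over the cells. At first there is one cell and one hypothesis per script, so the total mass is at most $N$.

The *guard* of a token $e$ in a script is $q_l$, where $l$ is the last round with $e\in Q_l$. In the hidden script the guard of $e$ is at most $e$.

At the start of round $i$, discard every hypothesis whose script does not have the set just shown as its $i$th set. Then repeat the following step.

Let $U$ be the set of nonpivots in $Q_i$. If $U$ is empty, or some pivot in $Q_i$ is at most every floor in $U$, name the least pivot in $Q_i$ and end the round. This answer is correct and costs no comparison.

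Otherwise choose $e\in U$ with the least floor. Every token of $Q_i$ exceeds this floor. In particular $q_i$ does, and the selected tokens increase, so
$$\text{the true guard of }e\text{ is greater than the floor of }e.\tag{4}$$
Every remaining hypothesis assigns a cell to its guard of $e$. Let $I=(\lambda,\rho]$ be a median of these cells. That is, the hypotheses that assign $I$ or a lower cell have at least half the mass, and so do those that assign $I$ or a higher cell. Compare $e$ with $\lambda$ and $\rho$.

1. If $e<\lambda$, discard the hypotheses that assign $I$ or a higher cell.
2. If $e>\rho$, raise the floor of $e$ to $\rho$ unless it is already higher. Add 1 to the penalty of the hypotheses that assign $I$ or a lower cell.
3. If $\lambda<e<\rho$, make $e$ a pivot, which splits $I$ in two. Replace each hypothesis by all its refinements to the new cells, with the same penalty.

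We first bound the mass of the true hypothesis from below. It is never discarded, since in case 1 the true guard is at most $e<\lambda$. In case 3 one of its refinements is true. If it is penalized on account of $e$, then from that moment the true guard of $e$ is at most the floor of $e$. By (4), $e$ is never chosen again. Its penalty is therefore at most $m$. The hidden script has $k\le m$ rounds, and $1+p\le2^p$ for integers $p\ge0$. So the true mass is always at least
$$2^{-m}4^{-k}\ge8^{-m}.$$

We now bound the total mass from above. Cases 1 and 2 multiply it by at most $3/4$. In case 3, a hypothesis with $p$ rounds assigned to $I$ has $p+1$ refinements. Their combined mass is the old mass multiplied by
$$\sum_{u=0}^p\frac{(p+1)^2}{(u+1)^2(p-u+1)^2}\le\sum_{u=0}^p\Big(\frac1{u+1}+\frac1{p-u+1}\Big)^2\le4\cdot\frac{\pi^2}6<7.$$
Case 3 occurs at most $m$ times. If cases 1 and 2 have occurred $g$ times in all, then
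$$8^{-m}\le N\,7^m(3/4)^g,$$
whence $g\le14m+\tfrac52\log N$. Thus every round ends, and the number of comparisons is at most $2(g+m)\le30m+5\log N$. □

## 9 The Number of Comparisons

Fix an interval greedoid, known to the algorithm. The delays are unknown. Starting from 0, the algorithm may apply any delay to a number it has already computed; for weights this is one addition. It may compare two computed numbers, with three possible outcomes. It must output a greedy word, and only comparisons are counted.

**Definition:** An element is *lost* along a basic word $\beta$ if it is available at some prefix of $\beta$ but does not occur in $\beta$. Let $\ell(\beta)$ be the number of lost elements, let $L=\max_\beta\ell(\beta)$, and let $N$ be the number of basic words.

**Theorem 5:** For every interval greedoid the following hold.

(a) A deterministic algorithm finds a greedy word $\beta$, for arbitrary delays, with $O(\ell(\beta)+\log N)$ comparisons. The implied constant is absolute.

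(b) Every randomized algorithm that never errs makes at least $\max\{L,\log_3N\}$ expected comparisons on some input. This holds even if the delays are weights and the algorithm may test the sign of any affine function of the weights.

Here a randomized algorithm is a probability distribution on correct decision trees. The lower bound follows the pattern of the graph case in Haeupler et al. [2024].

**Proof of (b):** Given a basic word $\beta=x_1\dots x_r$, let $b_j$ be the start index of $x_j$. Put $w(x_j)=j-b_j$, and give all other elements weight $r+1$. Along $\beta$, the key of $x_j$ is $j$ whenever it is available, and all other keys exceed $r$. So $\beta$ is the only greedy word. These $N$ inputs reach different leaves of any correct ternary tree, so their average depth is at least $\log_3N$. This gives one of the two bounds.

For the other, take $\beta$ with $\ell(\beta)=L$, and suppose a correct tree makes fewer than $L$ tests on the input just described. Let the vector $u\in\mathbf R^L$ of weights of the lost elements vary, starting from its given value $u^0$, and fix all other weights. Consider the polyhedron of those $u\ge0$ that satisfy the outcomes of the tests, with strict inequalities relaxed.

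This polyhedron contains $u^0$ and lies in an orthant, so it has a vertex $u^1$. At a vertex $L$ independent constraints are tight. Fewer than $L$ of them come from tests, so $u^1_e=0$ for some lost $e$. For small $\varepsilon>0$, the vector $(1-\varepsilon)u^1+\varepsilon u^0$ is positive, gives the same outcomes, and gives $e$ weight less than 1.

The tree still outputs $\beta$, whose times are still $t_j=j$. But if $e$ first becomes available at $X_b$, its key there is less than $b+1=t_{b+1}$. So $\beta$ is not greedy, a contradiction. □

Applying Theorem 4 directly, with one round per step, gives $O(r+\ell(\beta)+\log N)$ comparisons. To remove the term $r$ we skip over stretches in which nothing happens, adapting the lookahead of Haeupler et al. [2024].

**Definition:** Step $j$ of a basic word is the one that appends $x_j$. It is *quiet* if $\Gamma(X_j)=(\Gamma(X_{j-1})-\{x_j\})+y$ for a single new element $y\notin\Gamma(X_{j-1})$. It is *late* if $j\ge2$ and $x_j\in\Gamma(X_{j-2})$.

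**Proposition 9:** Let a basic word $\beta$ have $\delta$ late steps and $\nu$ steps that are not quiet.

(a) If $e\in\Gamma(X_j)$ and $e\ne x_{j+1}$, then $e$ is lost or is appended in a late step.

(b) $\delta\le2\log N$.

(c) $\nu\le2\ell(\beta)+2\delta+1$.

**Proof:** (a) If $e=x_l$ with $l\ge j+2$, then $e$ is available at $X_j$ and $X_{l-1}$, and hence at $X_{l-2}$.

(b) At a late step $j$, exchanging $x_{j-1}$ and $x_j$ changes only the prefix of size $j-1$, and the new prefix is feasible. At least $\delta/2$ late steps have indices of the same parity, and their exchanges can be made independently. So $N\ge2^{\delta/2}$.

(c) Each element enters and leaves the available set at most once. If step $j$ is not quiet, one of three things happens.

- An element other than $x_j$ leaves. It is then lost, so this happens at most $\ell(\beta)$ times.
- No element enters. Then $j=r$ or step $j+1$ is late, so this happens at most $\delta+1$ times.
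- At least two elements enter. One of them differs from $x_{j+1}$, so by (a) this happens at most $\ell(\beta)+\delta$ times. □

**Proof of Theorem 5(a):** If $N=1$, no comparison is needed, so assume $N\ge2$. Fix an order on $E$ and break ties by it, comparing the pairs $(\kappa_j(x),x)$ lexicographically. Let $\beta=x_1\dots x_r$ be the resulting greedy word. The pairs $(t_j,x_j)$ strictly increase, because $x_{j+1}$ either was passed over for $x_j$ or is newly available with key greater than $t_j$.

We construct $\beta$ in rounds of a selection problem. An element serving as a token is ranked by the pair consisting of its key and itself. This pair is fixed throughout the element's single interval of availability. Suppose that $x_1\dots x_j$ has been found and $j<r$.

If $j=0$ or step $j$ was not quiet, we play an *ordinary round* with $Q=\Gamma(X_j)$ and append the selected element.

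If step $j$ was quiet, we play a *lookahead round*. Let $y_1$ be the new element and put $O=\Gamma(X_j)-\{y_1\}$. Tentatively append $y_1$. If this step is quiet, call its new element $y_2$ and append that as well. Continue until the first $y_q$ whose step is not quiet. For $0\le i<q$, the available set after $y_1\dots y_i$ is $O+y_{i+1}$. The keys along this continuation are
$$k_0=t_j,\qquad k_i=f_{y_i}(k_{i-1}).$$
They strictly increase and are computed without comparisons.

Let $Q$ consist of $O$ and one fresh *auxiliary* token, ranked by $(k_q,y_q)$. If the auxiliary token is selected, then $\beta$ continues with $y_1\dots y_q$. Otherwise some $o\in O$ is selected, and $\beta$ continues with $y_1\dots y_po$, where $p<q$ is the number of pairs $(k_i,y_i)$ that precede the pair of $o$. We find $p$ by doubling search [Bentley and Yao 1976] with $O(1+\log(p+1))$ comparisons.

Tokens in the same set $Q$ have different pairs. If an auxiliary token has the same pair as a token of another round, order the two by the round in which they first appear. We now have a linear order on the tokens, and one comparison of tokens costs one comparison of numbers. The token selected in a round has the pair of the last element appended in that round. So the selected tokens increase, and the order fits the script.

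The sets and selected tokens of all rounds are determined by $\beta$ alone, without reference to the delays. The same rules assign a script to any basic word. The script being played thus belongs to a known family of at most $N$ scripts, and Theorem 4 applies.

It remains to count tokens and searches. Let $R$ be the number of rounds. Every ordinary round but the first follows a step that is not quiet. A lookahead round ends either with a step that is not quiet or by appending some $o\in O\subseteq\Gamma(X_{j-1})-\{x_j\}$. The latter step is late by Proposition 9(a). Hence
$$R\le1+2\nu+\delta.$$

There are at most $R$ selected tokens and at most $R$ auxiliary tokens. Any other token is an element that is available at the start of some round and is not the next letter of $\beta$. By Proposition 9(a) there are at most $\ell(\beta)+\delta$ of these. By parts (b) and (c), both $R$ and the number of tokens are $O(\ell(\beta)+\log N)$. Theorem 4 therefore uses $O(\ell(\beta)+\log N)$ comparisons.

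The blocks $y_1\dots y_po$ found by the searches are disjoint segments of $\beta$. In each block, $o$ may be moved to any of the $p+1$ positions while keeping the word feasible, and these moves are independent. So the product of the numbers $p+1$ is at most $N$, and the searches use $O(R+\log N)$ comparisons in all. □

## 10 Conclusions

Theorem 5 takes a simple form in the principal examples.

For a directed branching greedoid on $h$ vertices, let $D$ be the number of possible distance orders, and let $F$ be the largest number of arcs that point forward in such an order. An arc becomes available exactly when it points forward, so $L=F-h+1$. A distance order comes from at least one and at most $2^L$ basic words, since one forward arc must be chosen into each vertex other than the root. The bound is therefore $\Theta(F-h+1+\log D)$, which is the comparison bound of Haeupler et al. [2024].

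For an antimatroid $L=0$, and the bound is $\Theta(\log N)$, as in the sorting problem of Berendsohn [2025]. For every local forest greedoid, Propositions 7 and 8 show that Theorem 5 gives the comparison complexity of Boyd's own greedy order.

For a loopless matroid $L=n-r$ and $r!\le N\le r!\,2^n$. We obtain the following.

**Corollary:** For every known loopless matroid of rank $r$ on $n\ge2$ elements, $\Theta(n+r\log r)$ comparisons are necessary and sufficient to list a minimum weight basis in order of weight. The upper bound is deterministic.

For graphic matroids the upper bound follows from Fredman and Tarjan [1987]. We know of no earlier deterministic bound of this order for all matroids. Producing or verifying a basis without its order is a different problem; verification with $O(n\log\log n)$ deterministic comparisons is shown in [arXiv:2612.43638].

Two questions remain. The algorithm of Theorem 5 enumerates the basic words, and it would be useful to know which explicitly presented classes of interval greedoids admit the same comparison bound in polynomial time. Also, the example at the end of Section 5 shows that plain weights are solved greedily on some greedoids without the interval property. We have not determined that larger class.
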